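# The Exponential Loss of Greedy Local Search under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarpatwar, Schieber and Shachnai proved that greedy local search achieves the ratio $\frac{1-e^{-(k+1)}}{k+1}$ for maximizing a monotone submodular function subject to a knapsack and $k$ matroid constraints. We show that the worst-case ratio of their algorithm, with any fixed number $h\ge2$ of guessed elements, is
$$\frac{1-(1-\Theta(1/k))\,e^{-(k+1)}}{k+1}.$$
For one matroid the ratio is below $0.4494$, against their guarantee of $0.4323$.

Other algorithms approach $\frac1{k+1}$ on $k$ matroids. We show that this is impossible on $k$-systems, for every integer $k\ge2$. With a single knapsack, no algorithm making polynomially many oracle queries achieves $\frac{1}{k+1}\big(1-\frac{e^{-2(k+1)}}{33k}\big)$. Thus one knapsack makes maximization over a $k$-system strictly harder.

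## 1 Introduction

A set function $f:2^U\to\mathbb R_{\ge0}$ is *monotone submodular* if the marginal value $f(S\cup\{u\})-f(S)$ is nonnegative and never increases as $S$ grows. Applications often combine a structural restriction on $S$ with a budget. Given sizes $c_u\ge0$, a bound $B$, and a family $\mathcal F$ of *independent* sets that is closed under taking subsets, the problem is
$$\max\Big\{f(S):\ S\in\mathcal F,\ \sum_{u\in S}c_u\le B\Big\}.\tag{1}$$
Both $f$ and $\mathcal F$ are given by oracles. We first take $\mathcal F$ to be an intersection of $k$ matroids. We then allow any *$k$-system*: a family in which, for every $V\subseteq U$, the maximal independent subsets of $V$ differ in cardinality by a factor of at most $k$.

Without a budget, greedy achieves $\frac1{k+1}$ on every $k$-system [8], and $\frac1k$ for linear $f$ [9]. With a budget alone, greedy selection by density achieves $1-1/e$ after guessing a few elements [10, 14]. Sarpatwar, Schieber and Shachnai [13] ranked *swaps* by density. For $k$ matroids they obtained the ratio $\frac{1-\lambda}{k+1}$, where throughout
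$$\lambda=e^{-(k+1)}.$$
So the knapsack costs at most an exponentially small fraction of the greedy ratio. We ask whether this loss is real.

Different algorithms avoid it on matroids. They achieve $1-1/e-\varepsilon$ for $k=1$ [5] and $\frac1{k+1+\varepsilon}$ for every $k$ [2]. For $k$-systems with one knapsack, the ratio $\frac1{k+2.75}-\varepsilon$ is known [11].

On the negative side, polynomially many queries cannot beat $\frac1k$ on $k$-systems for linear objectives [3, 7], or $1-e^{-1/k}\approx\frac1{k+1/2}$ for monotone submodular ones [7]. These bounds use no knapsack, so they cannot fall below the greedy ratios. Bounds below $\frac1k$ for linear objectives are known for streaming algorithms with small memory [1]. The exact ratio of a related heuristic for the knapsack alone was found recently [4], but we know of no example that puts greedy local search below $\frac1{k+1}$.

**Our Contribution:** Write the worst-case ratio of greedy local search with $h$ guessed elements as
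$$\frac{1-\theta_{k,h}\,\lambda}{k+1}.$$
The guarantee of [13] says that $\theta_{k,h}\le1$ for $h\ge2$. We prove that, for all $k\ge1$ and $h\ge2$,
$$1-\frac1k\ \le\ \theta_{k,h}\ \le\ 1-\frac1{2001k},$$
and that $\theta_{1,h}>0.748$ (Theorems 1, 3 and 4). Hence the analysis in [13] is exact for no $k$, but its exponential term is asymptotically exact as $k$ grows. The examples use weighted coverage functions and partition matroids, and hold under every tie-breaking rule.

| $k$ | Guarantee [13] | Our examples | $1/(k+1)$ |
|---|---|---|---|
| 1 | 0.4323 | **0.4494** | 0.5 |
| 2 | 0.3167 | **0.3232** | 0.3333 |
| 3 | 0.2454 | **0.2466** | 0.25 |
| 5 | 0.16625 | **0.16631** | 0.16667 |

*Table 1. Bounds on the ratio of greedy local search.*

On $k$-systems with $k\ge2$, a loss is unavoidable for every algorithm that makes polynomially many queries (Theorem 7). One knapsack costs at least a $\lambda^2/(33k)$ fraction of the ratio $\frac1{k+1}$. For linear objectives it costs at least a $\lambda/(8k^2)$ fraction of the ratio $\frac1k$. We do not claim that these two fractions are optimal.

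This last proof hides a random optimum, as in [3, 7], and smooths the objective in the manner of [12]. Its weights are inspired by one-way trading [6]. The new ingredient is a $k$-system that forces a solution to keep spending its budget in order to keep the costly elements available.

## 2 A Single Matroid Constraint

We write $c(S)=\sum_{u\in S}c_u$, $f(A\mid S)=f(A\cup S)-f(S)$, $x^+=\max\{x,0\}$, and $[\cdot]$ for an indicator. The algorithm and Lemma 2 are stated for general $k$, since Section 3 also uses them.

### 2.1 The Algorithm

In Sections 2 and 3, all sizes in an instance are positive. A *swap* inserts one element $x\notin S$ and removes at most $k$ elements of $S$, so that the result is independent. Its *gain* is the change in $f$, and its *density* is its gain divided by $c_x$.

> **Greedy local search [13].** For every feasible set $Y$ with $|Y|\le h$, start from $S=Y$. Call a swap *admissible* if it has positive gain, removes no element of $Y$, and respects the budget. While an admissible swap exists, perform a densest one. Return the best set found over all $Y$.

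### 2.2 Analysis

**Theorem 1.** *Let $a_0=1-e^{-2}$. For every fixed $h$,*
$$\theta_{1,h}\ge\frac1{2-a_0\ln(1+1/a_0)}>0.748 .$$
*In particular, the ratio for one matroid and one knapsack is below $0.4494$.*

We first reduce the construction of bad instances to a finite design problem. A *gadget* consists of a finite ground set, $k$ partitions of it into classes, and a *region* (a finite union of intervals) for each element. The value $g(S)$ is the length covered by $S$. Elements *conflict* if they share a class, and a set without conflicts is independent. Let $S\oplus u$ be the result of adding $u$ to $S$ and deleting the elements that conflict with it. Put $\operatorname{gain}(u,S)=g(S\oplus u)-g(S)$.

There are three kinds of elements:

- *targets*, of nonnegative size, which form the good solution $T$;
- *decoys*, of positive rational size, on which the algorithm spends its budget;
- *movers*, which will receive negligible sizes and only rearrange what is covered.

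The gadget comes with a *script*. This is an independent set $S_0$ of movers, together with an ordering $z_1,\dots,z_M$ of all other movers and all decoys, where $z_1$ is a decoy and $z_M$ is a mover. Let $S_t=S_{t-1}\oplus z_t$. Let $\rho(t)=g(\{z\})/c_z$, where $z$ is the last decoy among $z_1,\dots,z_t$. We require the following.

**(G1)** The set $T$ is independent. Decoys conflict only with targets, and a target shares at most one class with any other element. The movers are divided into *slots*. Movers in one slot have the same $k$ classes, movers in different slots do not conflict, and $S_0$ meets every slot.

**(G2)** The densities of the decoys strictly decrease along the script. The value of $\operatorname{gain}(z_t,S_{t-1})$ is $g(\{z_t\})$ for a decoy and $0$ for a mover. Every member of every $S_t$ covers a positive length that no other member covers.

**(G3)** $\operatorname{gain}(u,S_t)\le0$ for every $t$ and every mover $u\notin S_t$.

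**(G4)** $\operatorname{gain}(o,S_{t-1})\le\rho(t)c_o$ for every target $o$ and $1\le t\le M$.

**(G5)** $\operatorname{gain}(o,S_M)\le0$ for every target except one, the *prize* $p$. The prize has no conflicts, and its region is disjoint from the regions of $S_M$.

**Lemma 2.** *Let $d$ be the total size of the decoys in a gadget satisfying (G1)–(G5). For every fixed $h$ and every tie-breaking rule, the worst-case ratio of greedy local search is at most*
$$\frac{g(S_M)}{g(T)}\cdot\max\Big\{1,\frac{c(T)}d\Big\}.$$

*Proof.* **The instance.** Raise each target's size by an arbitrarily small amount to a positive rational, so that (G4) becomes strict. Rescale all sizes to integers. Choose $\sigma_1>\dots>\sigma_M>0$ such that $\sigma_t=\rho(t)$ when $z_t$ is a decoy, and $\operatorname{gain}(o,S_{t-1})<\sigma_tc_o$ for all targets. For a mover, a value just below $\rho(t)$ will do.

Take $N$ disjoint copies of the gadget, and then a sufficiently small $\varepsilon>0$. Modify each copy as follows.

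- A mover $z_t$ gets size $\varepsilon^{M+1-t}$ and an extra private interval, its *bonus*, of length $\sigma_t\varepsilon^{M+1-t}$.
- A mover in $S_0$ gets size $\varepsilon^{M+1}$ and no bonus.
- Each class gets a new member, its *plug*, with size $\varepsilon^{M+3}$ and a private interval of length $\varepsilon$. A plug is unconstrained in the other matroids.

Call movers and plugs *small*. Their total size is below $1/2$. Set $C=c(T)+d$ and $B=Nd+hC+1/2$. All other sizes are integers, so small elements never affect whether the budget is respected.

**The run.** Fix a guess $Y$, and call a copy *clean* if it does not meet $Y$. We show by induction that, apart from plugs, each clean copy first builds $S_0$, then follows its script, and finally may add its prize. In each of these states, every member covers some length privately.

If a class is vacant, adding its plug has density $\varepsilon^{-M-2}$, while inserting a non-plug has density $O(\varepsilon^{-M-1})$. So non-plugs are inserted only when all classes are occupied. By (G1), a target or decoy then has $k$ distinct conflicts, and its swap removes exactly these.

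Suppose the next inserted element $u$ lies in a clean copy. If $u$ is a plug, its class is vacant, since otherwise its gain would be negative by (G2). If $u$ is not a plug, there are three cases.

1. *The copy holds a proper subset of $S_0$.* A missing member of $S_0$ has density $\Omega(\varepsilon^{-M-1})$. Every other non-plug of the copy has density $O(\varepsilon^{-M})$. Hence $u\in S_0$.

2. *The copy holds $S_{t-1}$.* Inserting $z_t$ has density $\sigma_t-O(\varepsilon)$. A later element $z_{t'}$ has density at most $\sigma_{t'}$, using (G3) for movers. A target has density below $\sigma_t$ by a fixed margin. An earlier mover has negative gain, by (G3) and because it would displace a larger bonus. Hence $u=z_t$, provided that $z_t$ fits the budget.

3. *The copy holds $S_M$ or $S_M\cup\{p\}$.* By (G3) and (G5), only the prize has positive gain at $S_M$. Its region is disjoint from those of $S_M$, so adding it increases no other gain.

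The proviso in Case 2 holds. Every scripted step fits the budget as long as no clean copy holds a prize. Step $M$ is less dense than all earlier steps, so no clean copy performs it until all clean copies have all their decoys.

It remains to exclude unnecessary removals when $u$ is small. A member of a clean copy that does not conflict with $u$ covers some length privately in the new state. Keeping it therefore gives a denser admissible swap than removing it. This completes the induction.

**The value.** At least $N-h$ copies are clean, and each spends $d$ on decoys. So at most $h(d+C)$ of them hold a prize. The output has value $Ng(S_M)+O(1)$, where the $O(1)$ term is bounded independently of $N$ and $Y$. Taking all targets in $\min\{N,\lfloor Nd/c(T)\rfloor\}$ copies is feasible. The lemma follows as $N\to\infty$. ∎

The lemma also applies to the polynomial-time variant in [13], which ignores relative improvements below a threshold of order $1/|U|^2$. Padding the instance with unit-size elements that cover nothing makes this threshold irrelevant.

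*Proof of Theorem 1.* Let $R$ be large, and put
$$\rho_r=(1-2/R)^{r-1},\qquad a=1-\rho_{R+1}.$$
Then $a\to a_0$ as $R\to\infty$. For $1\le i\le R$, a decoy $y_i$ of size $1$ and a target $o_i$ of size $a$ form a class. The prize has size $R(1-a)$. One slot of movers $x_0,\dots,x_R$ shares its class with a target $o_0$ of size $0$. The script starts from $\{x_0\}$ and inserts $y_1,x_1,\dots,y_R,x_R$.

We prescribe how much of the regions of $o_i$ and $p$ is uncovered once $x_r$ is in place:
$$u_i(r)=a\rho_{r+1}+\rho_i[i\le r],\qquad u_p(r)=R(1-a)\rho_{r+1}\qquad(0\le r<R),$$
$$u_i(R)=\rho_i,\qquad u_p(R)=R(1-a).$$
Give $o_i$ its own copy of the interval $[0,\max_r u_i(r))$, and do the same for $p$. Let $F_r$ consist of the parts of these intervals above $u_i(r)$ and $u_p(r)$, respectively. For every $r$, the total uncovered length is $R\rho_{r+1}+\sum_{i\le r}\rho_i$. Hence $|F_r|=|F_{r-1}|+\rho_r$. Moreover, $\beta=|F_0|$ satisfies
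$$0<\beta\le\sum_{i=1}^R\big((1+a)\rho_i-a\big)^+ .\tag{2}$$

Next we choose the region $D_r$ of $y_r$. Suppose that $i<r$ or $(1+a)\rho_i\le a\rho_{r+1}$. Then
$$u_i(s)\le u_i(r-1)-2a\rho_r/R\qquad\text{for all }s\ge r .$$
All but at most $\frac R2\ln(1+1/a)+2$ indices $i$ qualify, and $i=r$ does not. Since $a_0(2-\ln(1+1/a_0))>1.06$, for large $R$ we can choose $D_r$ of length $\rho_r$ such that:

- $D_r$ avoids $F_{r-1}$ and the region of $o_r$;
- $D_r\subseteq F_s$ for all $s\ge r$.

Let $x_r$ cover $F_r\setminus(D_1\cup\dots\cup D_r)$, which has length $\beta$. Let $o_0$ cover a fresh interval of length $\beta$.

In every scripted state the members have disjoint regions, and all movers have equal length. This gives (G1)–(G3) and shows that $o_0$ always has gain $0$. Once $x_r$ is in place, with $r<R$, each other target $o$ has gain exactly $\rho_{r+1}c_o$. Adding $y_{r+1}$ can only lower these gains, so (G4) holds. In the last state each $o_i$ has gain $0$ and the prize is uncovered, so (G5) holds.

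Finally, $c(T)=d=R$, $g(S_M)=\beta+Ra/2$ and $g(T)=R+2\beta$. Lemma 2 bounds the ratio by
$$\frac12\Big(1-\frac{1-a}{1+2\beta/R}\Big).$$
By (2),
$$\limsup_{R\to\infty}\frac{2\beta}R\le2\int_0^1\big((1+a_0)e^{-2s}-a_0\big)^+ds=1-a_0\ln(1+1/a_0).\qquad∎$$

## 3 $k$ Matroid Constraints

### 3.1 Construction

**Theorem 3.** *For every $k\ge2$ and every fixed $h$,*
$$\theta_{k,h}\ge\Big(1+\frac{1-\lambda}{2(k-1)}+(k+1)\lambda\Big)^{-1}\ge1-\frac1k .$$

**Overview:** For the analysis of [13] to be nearly tight, the value that must be removed to insert a target has to grow steadily. Decoys raise this value in a few jumps. We smooth the jumps by letting movers pass a small stock of value among the blocks of targets.

*Proof.* Let $\ell$ be large, and put
$$R=(k-1)\ell,\qquad Q=\lceil R\lambda/(1-\lambda)\rceil,\qquad P=R+Q,\qquad\rho_r=P-r+1 .$$
Classes not specified below are singletons.

*Blocks.* For $1\le i\le\ell$, block $i$ has $k$ targets $o_{i,a}$ of size $1$ and $k$ positions $(i,b)$, where $a,b\in\mathbb Z_k$. In partition $j\in\mathbb Z_k$, the target $o_{i,a}$ forms a class with the elements in position $(i,a+j)$. Position $(i,0)$ is a slot of movers. The other positions hold the $k-1$ decoys $y_r$ with $1\le r\le R$ and $r\equiv i\pmod\ell$. Decoy $y_r$ covers a fresh interval of length $\ell$ and has size $\ell/\rho_r$.

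*Rounds.* There are $H=\ell(\ell+1)/2$ unit intervals, called cells. The initial movers partition them, and block $i$ gets $b_i=\ell+1-i$ cells. Round $r$ has three parts.

1. Insert $y_r$, and call its block the donor. The donor holds $\ell$ cells.
2. Each other block replaces its mover by one that also covers a cell of the donor. Different blocks take different cells.
3. The donor replaces its mover by one that covers only its remaining cell.

By induction, block $i$ holds $1+((r-i)\bmod\ell)$ cells after round $r$, so the next donor does hold $\ell$ cells. Its mover and decoys then cover length $b_i+r$ in total.

*Targets and the last step.* Each $o_{i,a}$ covers a fresh interval of length $b_i+P$. A target $o^*$ of size $\ell$ covers all cells, all decoy regions, and a fresh interval of length $\ell Q$. The prize has size $0$ and a fresh region of length $E=(k+1)\ell Q$.

One more slot contains two movers. The first belongs to $S_0$ and covers the region of the prize. The second is inserted after round $R$. It covers the fresh interval of $o^*$ and length $Q$ of each $o_{i,a}$, for a total of $E$. Each of the $k$ classes of this slot contains its own target, of size $0$ and with a fresh region of length $E$.

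Conditions (G1) and (G2) hold by construction. Condition (G3) holds because all cells are always covered, and the last slot always covers length $E$ privately.

Before each step of round $r$, the mover and decoys of block $i$ cover length at least $b_i+r-1$ that no other member covers. So $o_{i,a}$ has gain at most $\rho_r$. The uncovered length of $o^*$ is at most $\ell\rho_r$, and the targets of size $0$ have gain $0$. After round $R$, each target $o$ has gain $Qc_o$. After the last step, each target except the prize has gain $0$. This proves (G4) and (G5).

We have
$$g(S_M)=H+\ell R+E,\qquad g(T)=(k+1)(H+\ell P+E).$$
As $\ell\to\infty$, we get $Q/P\to\lambda$ and $H/(\ell P)\to\frac{1-\lambda}{2(k-1)}$. Also $d/\ell=\sum_r1/\rho_r\to k+1=c(T)/\ell$. Lemma 2 gives the first inequality. The second follows from $(k+1)\lambda\le\frac1{2(k-1)}$. ∎

### 3.2 Analysis

We now show that the order $1/k$ in Theorem 3 is correct. The result holds for arbitrary matroids and monotone submodular functions, and concerns the algorithm as stated in Section 2.1.

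**Theorem 4.** *For every $k\ge1$ and $h\ge2$, we have $\theta_{k,h}\le1-\frac1{2001k}$.*

Fix an optimal solution $S^*$. We may assume $|S^*|>2$. As in [13], let $Y$ consist of the first two elements of $S^*$ in greedy order. Put $O=S^*\setminus Y$ and $g(S)=f(S\mid Y)$. By submodularity, $g(\{o\})\le f(Y)/2$ for every $o\in O$.

We may assume $g(O)>0$. Contract $Y$ in every matroid, omit it from solutions, and scale so that $g(O)=1$ and $B-c(Y)=1$. Put $\hat c_o=c_o/c(O)\ge c_o$.

An *$O$-swap* is a swap that inserts an element of $O$. It need not respect the budget. Follow the run from $Y$ until some $O$-swap of positive gain is denser than all admissible swaps. Then perform the densest $O$-swap as an extra, final step. This gives sets $\emptyset=S_0,\dots,S_\tau$ with $c(S_\tau)>1$. If no such moment occurs, let $S_\tau$ be the last set of the run and put $\rho_\tau=0$.

Step $t<\tau$ leads from $S_t$ to $S_{t+1}$. Its density $\rho_t$ is at least that of every $O$-swap at $S_t$. Call a step *lasting* if its inserted element is not removed by time $\tau$. Let $P_t\subseteq S_t$ be the elements inserted by lasting steps before time $t$, and let $\gamma$ be the total gain of all non-lasting steps.

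Order $S_t$ by listing $P_t$ first, in insertion order. The *weight* of an element is its marginal value over its predecessors. For an element of $P_t$, this weight is independent of $t$ and is at least the gain of its step. Hence $S_t\setminus P_t$ has total weight
$$g(S_t)-g(P_t)\le\gamma .$$

For $v>0$, let $H^t(v)$ be the set of elements of $S_t$ of weight at least $v$. Let $O^t_j(v)$ be the set of elements of $O$ spanned by $H^t(v)$ in matroid $j$. Since $O$ is independent,
$$a^t_j(v):=|H^t(v)|-|O^t_j(v)|\ge0 .$$
Let $\pi^t_j(o)$ be the largest $v$ with $o\in O^t_j(v)$, or $0$ if there is none. Put $\pi^t(o)=\sum_j\pi^t_j(o)$.

Fix an order of $O$, and let $\mu_o(S)$ be the marginal value of $o$ over $S$ together with the predecessors of $o$. Then $\sum_o\mu_o(S)=g(O\mid S)$, and $\mu_o$ does not increase as $S$ grows.

For $o\notin S_t$, remove a lightest element of $S_t$ from each fundamental circuit of $o$. This gives an $O$-swap of gain at least $\mu_o(S_t)-\pi^t(o)$. For $o\in S_t$ we have $\mu_o(S_t)=0$. In both cases,
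$$e^t_o:=\pi^t(o)+\rho_t\hat c_o-\mu_o(S_t)\ge0 .\tag{3}$$
Let $\Delta_t=1-(k+1)g(S_t)$. Sum (3) over $o$, using $g(O\mid S_t)\ge1-g(S_t)$ and $\sum_o\pi^t_j(o)=g(S_t)-\int_0^\infty a^t_j$. This gives
$$s_t:=\rho_t-\Delta_t\ \ge\ \sum_oe^t_o+\sum_j\int_0^\infty a^t_j(v)\,dv\ \ge\ 0 .\tag{4}$$

It suffices to prove $\Delta_\tau\le(1-\frac1{2001k})\lambda$. Indeed, this says $g(S_\tau)\ge\alpha$, where $\alpha\le1/2$ is the claimed ratio. The extra step gains at most $f(Y)/2$, so the output has value at least $f(Y)/2+\alpha\ge\alpha f(S^*)$.

If there is no extra step, (4) gives $\Delta_\tau\le0$. We may therefore assume that there is one and that $\Delta_\tau>0$. Write $\Delta_\tau=\lambda e^{-\eta}$ and $d_t=\Delta_t-\Delta_{t+1}$. Call $t<\tau$ *good* if $s_t\le4\eta$ and $d_t\le4\eta$.

**Lemma 5.** *We have $\eta>0$ and $(k+1)\gamma\le\eta$. If $\eta\le1/4$, then $\sum_{t\text{ good}}d_t\ge1/4$.*

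*Proof.* Let $p_t=d_t/\Delta_t\ge d_t$. Since $\prod_t(1-p_t)=\Delta_\tau$,
$$\sum_t(p_t+p_t^2/2)\le k+1+\eta .$$
The element inserted in step $t$ has size $\frac{p_t\Delta_t}{(k+1)\rho_t}$, and the lasting steps insert total size above $1$. Subtracting gives
$$\sum_{\text{non-lasting}}p_t+\sum_{\text{lasting}}p_t\frac{s_t}{\rho_t}+\frac12\sum_tp_t^2\le\eta .$$
The first two claims follow. Since $\frac{s_t}{1+s_t}\le\frac{s_t}{\rho_t}\le1$, we also get
$$\sum_td_t\Big(\frac{s_t}{1+s_t}+\frac{d_t}2\Big)\le\eta .$$
If $\eta\le1/4$ and $t$ is not good, the parenthesis is at least $2\eta$. Such steps therefore contribute at most $1/2$ to $\sum_td_t=1-\Delta_\tau>3/4$. ∎

The next lemma says that, up to small errors, each $\pi_j(o)$ changes only by jumping from zero.

**Lemma 6.** *If $t<t'$ are good, then*
$$\sum_{o,j}\big(\pi^t_j(o)-\pi^{t'}_j(o)\big)^+\le5\eta,\qquad\sum_{o,j}\min\Big\{\pi^t_j(o),\big(\pi^{t'}_j(o)-\pi^t_j(o)\big)^+\Big\}\le11\eta .$$

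*Proof.* Fix $j$. Drop the indices $j$ and $t$, and use primes for time $t'$. Let $q(v)=|H(v)\setminus P_t|$ and $q'(v)=|H'(v)\setminus P_{t'}|$. Both have integral at most $\gamma$.

The independent set $O(v)\cup O'(v)$ is spanned by $H'(v)\cup(H(v)\setminus P_t)$. Therefore
$$|O(v)\setminus O'(v)|\le a'(v)+q(v).\tag{5}$$

The sets $H(v/2)\cap P_t$ and $H'(v)\cap P_{t'}$ have an independent union, and their intersection is $H(v)\cap P_t$. Apply submodularity of the rank to the spans of $H(v/2)$ and $H'(v)$ to get
$$|O(v/2)\cap O'(v)|\le|H(v)|-q(v)+q(v/2)+q'(v).$$
Together with (5), this gives
$$\big|\big(O(v/2)\cap O'(v)\big)\setminus O(v)\big|\le a(v)+a'(v)+q(v/2)+q'(v).\tag{6}$$

An element $o$ is counted in (5) when $\pi'(o)<v\le\pi(o)$. It is counted in (6) when $\pi(o)<v\le\min\{2\pi(o),\pi'(o)\}$. Integrate over $v$ and sum over $j$. By (4), the right-hand sides total at most $4\eta+k\gamma\le5\eta$ and $8\eta+3k\gamma\le11\eta$. ∎

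*Proof of Theorem 4.* We show that $\eta\ge\frac1{2000k}$, which implies $e^{-\eta}\le1-\frac1{2001k}$. Assume $\eta\le1/4$. Put $\delta=92\eta$ and
$$\Phi_t=\sum_{o,j}\min\{\pi^t_j(o),\delta\hat c_o\}\in[0,k\delta].$$

Select the first good time. Then repeatedly select the first good time at which $\Delta$ has dropped by at least $96\eta$ since the last selection. The good steps from one selected time up to the next, or up to the end, have total $d_t$ at most $100\eta$. By Lemma 5, we select at least $\frac1{400\eta}$ times.

Let $t<t'$ be consecutive selected times. Then
$$D:=\rho_t-\rho_{t'}\ge\Delta_t-\Delta_{t'}-4\eta\ge\delta .$$
Put $\kappa_o=\mu_o(P_t)-\mu_o(S_{t'})$, which is nonnegative because $P_t\subseteq S_{t'}$. We have
$$\sum_o\kappa_o\le g(S_{t'})-g(P_t)\le\frac{\Delta_t-\Delta_{t'}}{k+1}+\gamma\le\frac{D+5\eta}2 .$$
By (3), $\pi^{t'}(o)-\pi^t(o)\ge D\hat c_o-\kappa_o-e^t_o$. Hence
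$$\sum_o\min\big\{(\pi^{t'}(o)-\pi^t(o))^+,\delta\hat c_o\big\}\ge\frac\delta D\sum_o(D\hat c_o-\kappa_o)-4\eta\ge\frac\delta2-7\eta .$$

For all $x,x',b\ge0$,
$$\min\{x',b\}-\min\{x,b\}\ge\min\{(x'-x)^+,b\}-\min\{x,(x'-x)^+\}-(x-x')^+ .$$
This is checked separately for $x'\le x$, for $x<x'\le2x$, and for $x'>2x$. Apply it to each term of $\Phi$, and use the subadditivity of $y\mapsto\min\{y^+,b\}$. With Lemma 6 we obtain
$$\Phi_{t'}-\Phi_t\ge\delta/2-7\eta-16\eta=\delta/4 .$$
So at most $4k+1\le5k$ times are selected, and $\frac1{400\eta}\le5k$. ∎

## 4 A $k$-System Constraint

**Theorem 7.** *Fix an integer $k\ge2$, and consider problem (1) on $k$-systems with sizes in $\{0,1\}$. A randomized algorithm needs $2^{\Omega(n^{1/4})}$ oracle queries, for infinitely many $n=|U|$, to guarantee expected ratio*

*(a) $\frac1{k+1}\big(1-\frac{\lambda^2}{33k}\big)$ for monotone submodular $f$, or*

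*(b) $\frac1k\big(1-\frac\lambda{8k^2}\big)$ for nonnegative linear $f$.*

### 4.1 Construction

Let $s=1$ for part (a) and $s=0$ for part (b). We will fix an integer $L$ and weights $1\ge w_1\ge\dots\ge w_L\ge w_{L+1}=0$ that depend only on $k$ and $s$. Let $t$ be a large multiple of $kL$, and put
$$m=t^2,\qquad\zeta_i=im/L,\qquad\Gamma=k(L+1)t+k .$$
We may assume $\Gamma\le m$.

The ground set has levels $U_0,\dots,U_L$. Level $i$ consists of $N_i$ groups of $m$ elements each, where $N_0=m$, $N_1=6Lm$, and $N_i=2m$ for $i\ge2$. There are $N=(8L-1)m$ groups in all, so $n=\Theta(t^4)$. Elements of $U_0$ have size $1$, all others have size $0$, and $B=m$. The hidden set $O$ contains one uniformly random element from each group, chosen independently.

Let $n_0(S)=|S\cap U_0|$. For $i\ge1$, let $n_i(S)$ be the number of groups of level $i$ that meet $S$ if $s=1$, and $|S\cap U_i|$ if $s=0$. Define
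$$x_i(S)=\min\{n_i(S),\,n_i(S\setminus O)+t\},\qquad X_i=\sum_{j=1}^ix_j,\qquad M_i=\sum_{j=1}^iN_j .$$
Call $S$ *regular* if $|S|\le N/k$ and
$$(k+s)X_i+k\min\{x_0,\zeta_i\}+m\,[x_0>\zeta_i]\ \le\ m+M_i+\Gamma\qquad(1\le i\le L).\tag{7}$$
The family $\mathcal F_O$ consists of all regular sets and all subsets of $O$. It is closed under taking subsets, since each $x_i$ is monotone in $S$.

The objective is
$$f_O(S)=\varphi_O(S)+\sum_{i=1}^Lw_in_i(S).$$
If $s=0$, let $\varphi_O=n_0$. If $s=1$, let $q=1-1/m$, and let $a$ and $b$ count the elements of $S\cap U_0$ inside and outside $O$. Put
$$\psi(a)=q^{\min\{a,t\}}\Big(1-\frac{(a-t)^+}m\Big),\qquad\varphi_O(S)=\min\big\{m-t,\ m(1-\psi(a)q^b)\big\}.$$
The marginal values of $m(1-\psi(a)q^b)$ are $q^{\min\{a,t\}+b}$ and $\psi(a)q^b$. Both are nonnegative and nonincreasing in $a$ and $b$. Truncation preserves these properties, so $f_O$ is monotone submodular.

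In both cases $O$ is feasible, and $f_O(O)\ge W-t$, where
$$W=m+\sum_{i=1}^Lw_iN_i\in[m,N].$$

### 4.2 Analysis

**Lemma 8.** *The family $\mathcal F_O$ is a $k$-system.*

*Proof.* Let $S$ be a maximal independent subset of some set $V$, and let $T\subseteq V$ be independent. We show that $|T|\le k|S|$. Since $|T|\le N$, we may assume $|S|<N/k$ and $T\not\subseteq S$.

As $N/k$ is an integer, adding any element of $J=T\setminus S$ to $S$ violates (7). Hence $(k+1)(|S|+1)>N_1+\Gamma$, and so
$$k|S|\ge\frac k{k+1}N_1\ge4Lm\ge N/k .$$
This settles the case of regular $T$.

Assume now that $T\subseteq O$. By maximality $S\not\subseteq O$, so $S$ is regular. Write $x_i=x_i(S)$. We claim that
$$|J|\le k(x_0+X_L)-\Gamma+k .\tag{8}$$
Since $x_0+X_L\le|S\setminus O|+(L+1)t$, the claim gives $|J|\le k|S\setminus O|$. Then $|T|\le|S\cap O|+|J|\le k|S|$.

Call a constraint in (7) *tight* if its slack at $S$ is at most $k$. Let $i$ be the largest tight index, or $0$ if there is none. An element of level $j\ge1$ affects only constraints of index at least $j$, and raises their left sides by at most $k+1$. All quantities are integers, so $J$ has no element of level above $i$. If $s=1$, each element of $J\setminus U_0$ also lies in a group that $S$ does not meet. Therefore
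$$|J\setminus U_0|\le M_i-sX_i,\qquad|J\cap U_0|\le m .$$

**Case 1:** $i\ge1$ and $x_0\le\zeta_i$. Tightness gives $(k+s)X_i+kx_0\ge m+M_i+\Gamma-k$, and (8) follows.

In the remaining cases, either $i=0$, or $x_0>\zeta_i$ and
$$(k+s)X_i+k\zeta_i\ge M_i+\Gamma-k .\tag{9}$$

**Case 2:** $J\cap U_0=\emptyset$. Then $i\ge1$ because $J\ne\emptyset$, and (9) gives (8).

**Case 3:** $J\cap U_0\ne\emptyset$. Raising $x_0$ by one violates some constraint $j$. Then $x_0\le\zeta_j$, so $j>i$ and constraint $j$ is not tight. If $x_0<\zeta_j$, its left side would rise by only $k$. Hence $x_0=\zeta_j$, and the violation reads
$$M_j-sX_j<k(x_0+X_j)-\Gamma .$$
It remains to show that $m+M_i-sX_i\le M_j-sX_j$. With $D=M_j-M_i\ge2m$, this says $s(X_j-X_i)\le D-m$, which is clear for $s=0$.

Let $s=1$. If $i\ge1$, subtract (9) from constraint $j$ and use $\zeta_j-\zeta_i\ge1$ to get
$$(k+1)(X_j-X_i)\le D+m\le3(D-m).$$
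If $i=0$, then $D\ge6m$, and constraint $j$ gives $(k+1)X_j\le D+2m\le3(D-m)$. Since $k+1\ge3$, the claim follows. ∎

Call $S$ *generic* if $|S|\le N/k$ and (7) holds with $n_i$ in place of $x_i$. Define $\bar f$ like $f_O$, but with $q^a$ in place of $\psi(a)$. Neither notion depends on $O$.

**Lemma 9.** *For each fixed $S$ and large $t$, with probability at least $1-2\cdot4^{-t}$ both of the following hold: $f_O(S)=\bar f(S)$, and $S\in\mathcal F_O$ exactly when $S$ is generic.*

*Proof.* A fixed set of at most $m\ln m$ elements contains $t$ elements of $O$ with probability at most $(\ln m)^t/t!\le4^{-t}$.

If $|S|>N$, then $S$ is neither independent nor generic. Otherwise $|S|\le m\ln m$, and except with probability $4^{-t}$ we have $|S\cap O|<t$. In that event $x_i(S)=n_i(S)$ for all $i$. Subsets of $O$ with fewer than $t$ elements are regular, so the two notions agree on $S$.

Values can differ only if $s=1$. If $n_0(S)>m\ln m$, both truncated terms equal $m-t$, because $\psi(a)\le q^a$. Otherwise $a<t$ except with probability $4^{-t}$, and then $\psi(a)=q^a$. ∎

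**Lemma 10.** *One can choose $L$ and the weights so that every generic $S$ with $n_0(S)\le m$ satisfies*
$$(k+s)\bar f(S)\le W-\nu m+o(m).$$
*For $s=1$ one can take $L=\lceil2k/\lambda\rceil$ and $\nu=\lambda/2$. For $s=0$ one can take $L=k^2$ and $\nu=\lambda$.*

*Proof.* Put $z=n_0(S)/m\in[0,1]$. Let $\omega(u)=w_j$, where $j\ge1$ is least with $u\le j/L$. Multiply constraint $i$ by $w_i-w_{i+1}$ and sum over $i$:
$$(k+s)\sum_{i=1}^Lw_in_i(S)\le W-m+m\,\omega(z)-km\int_0^z\omega+\Gamma .$$
The remaining term of $\bar f(S)$ is at most $m\phi(z)+1$, where $\phi(z)=1-e^{-z}$ if $s=1$ and $\phi(z)=z$ if $s=0$. So it suffices to show that
$$G(z):=(k+s)\phi(z)-1+\omega(z)-k\int_0^z\omega\ \le\ -\nu .$$

For $s=1$, let $\bar\omega(u)=e^{-u}-\lambda e^{ku}$, which decreases from $1-\lambda$ to $0$ on $[0,1]$. With $\bar\omega$ in place of $\omega$, the expression $G(z)$ equals $-\lambda$ identically. Take $w_i=\bar\omega(i/L)$. Then $\omega\le\bar\omega$ and $\int_0^1(\bar\omega-\omega)\le1/L$. Hence $G(z)\le-\lambda+k/L\le-\lambda/2$.

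For $s=0$, put $r_i=(1-1/k)^{L-i}$ and $w_i=1-r_i$. Then $r_i/k=r_i-r_{i-1}$. If $j\ge1$ is least with $z\le j/L$, then
$$G(z)\le-r_j+\frac1k\sum_{i=1}^jr_i=-r_0=-(1-1/k)^{k^2}\le-\lambda .$$
The last step uses $\ln(1-u)\ge-u-u^2$ for $0\le u\le1/2$. ∎

*Proof of Theorem 7.* Consider an algorithm that makes at most $2^t$ queries, and count its output as one more query. Fix its random bits, and run it with answers given by $\bar f$ and the generic sets. The queries of this run do not depend on $O$.

By Lemma 9 and a union bound, with probability $1-O(2^{-t})$ the true oracles give the same answers. The output is then generic, respects the budget, and has its $\bar f$-value. By Lemma 8 the instance is a $k$-system. By Lemma 10 and $W\le(8L-1)m$, the expected ratio for some choice of $O$ is at most
$$\frac1{k+s}\Big(1-\frac\nu{8L-1}\Big)+o(1).$$
For $s=1$ we have $8L-1\le16k/\lambda+7<16.5k/\lambda$, so $\frac\nu{8L-1}>\frac{\lambda^2}{33k}$. For $s=0$ we have $\frac\nu{8L-1}>\frac\lambda{8k^2}$. Since $t=\Theta(n^{1/4})$, the theorem follows. ∎
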